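# Optimal Iterative Pre-Conditioning for the Gradient-Descent Method: Fourth-Root Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear least squares when the data are held by agents that communicate only with a server. For this problem, Chakrabarti, Gupta and Chopra introduced the *iteratively pre-conditioned gradient-descent* (IPG) method. They proved linear convergence in general, and superlinear convergence when the solution is unique. For condition number $\kappa$, their superlinear bound needs order $\kappa\log\kappa$ iterations from a zero pre-conditioner to certify any progress.

We show that an explicit schedule for one scalar parameter makes the same iteration reach relative error $\epsilon$ in $\lceil\kappa^{1/4}(\sqrt{\log(1/\epsilon)}+15)\rceil$ iterations, in any dimension and for data of any rank. Every method of IPG type needs $(\kappa-1)^{1/4}\sqrt{\log(1/\epsilon)}-3/2$ iterations in the worst case, so the leading term is optimal, including its constant. We also give a noise-tolerant variant that is exactly minimax optimal in this class, and a parameter-free variant that performs $t(t+3)/2$ conjugate-gradient steps in $t$ iterations.

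## 1 Introduction

A server exchanges messages with $m$ agents in synchronous rounds. Agent $i$ holds $A^i\in\mathbb R^{n_i\times d}$ and $B^i\in\mathbb R^{n_i}$. Together they seek a point of

$$X^*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac12\sum_{i=1}^m\|A^ix-B^i\|^2. \tag{1}$$

Let $H^i=(A^i)^\top A^i$ and $H=\sum_iH^i\ne0$. Denote the positive eigenvalues of $H$ by $\lambda_1\ge\dots\ge\lambda_r$, where $r<d$ is allowed. Unless stated otherwise, the server knows an interval $[\ell,L]$ containing them, with $0<\ell<L$. We put

$$\kappa=\frac L\ell,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda=\log\frac1\epsilon\quad(0<\epsilon<1).$$

For estimates $x(t)$, write $g(t)=\nabla F(x(t))$ and $z(t)=x(t)-x^*$, where $x^*$ is the point of $X^*$ nearest to $x(0)$.

### 1.1 Background: Iterative Pre-Conditioning

The IPG method of Chakrabarti, Gupta and Chopra [1] updates a matrix $K(t)$ along with the estimate:

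$$K(t+1)=K(t)-\alpha\big((H+\beta I)K(t)-I\big),\qquad x(t+1)=x(t)-\delta K(t+1)g(t). \tag{2}$$

Their main theorem gives, for suitable constant parameters, numbers $\mu,\rho<1$ with

$$\|g(t+1)\|\le\Big(\mu+\delta\lambda_1\|K(0)-(H+\beta I)^{-1}\|_F\,\rho^{t+1}\Big)\|g(t)\|. \tag{3}$$

If $H$ is invertible, then $\beta=0$ and $\delta=1$ give $\mu=0$, and hence superlinear convergence. We determine how fast an iteration of the form (2) can be made to converge.

### 1.2 Related Work

Later work extends IPG to stochastic gradients [2], to general convex costs with local guarantees and variable $\alpha$ [3], and to an over-relaxation form [4]. Coupling Richardson's method with a matrix-inversion iteration is an older idea; see Brezinski [5] and Stotsky [6]. We know of no fourth-root bound or matching lower bound for (2) in this literature.

Young's Chebyshev step-sizes [7] and the conjugate-gradient (CG) method [8] use $O(\sqrt\kappa\,\Lambda)$ gradients. In high dimension this is optimal even for randomized methods [9, 10]. That lower bound also covers gradient-based quasi-Newton methods with global superlinear rates, such as [11]. It does not bound the number of IPG iterations, each of which applies $H$ to $d$ columns.

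The closest earlier technique is polynomial pre-conditioning [12], discussed in Section 3.2. Our analysis leads to polynomials whose zeros have prescribed multiplicities. Bojanov [13] characterized the extremal polynomials of this kind, whereas we need explicit zeros and quantitative bounds. We obtain them by discretizing a logarithmic potential, an idea familiar from the theory of fast decreasing polynomials [14].

### 1.3 Summary of Our Contributions

1. A schedule for $\alpha$ alone gives $\kappa^{1/4}(\sqrt\Lambda+O(1))$ iterations, with no rank assumption. When only $L$ is known, it gives cost error $O(1/T^4)$ after $T$ iterations (Theorem 1).
2. No choice of parameters, momentum or initial pre-conditioner improves the leading term in the worst case (Theorem 2).
3. A momentum variant attains the exact lower bound at every iteration and amplifies noise only polynomially (Theorems 3 and 5). A parameter-free variant is optimal on each instance among IPG-type methods with scalar initialization (Theorem 4).

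### Paper Outline

Section 2 states the algorithm and the main theorem. Section 3 contains comparisons and the lower bound, and Section 4 the two variants. Section 5 proves the main theorem, and Section 6 concludes. Appendix A holds the remaining proofs. Arithmetic is exact except in Appendix B, which treats noise.

## 2 Proposed Algorithm

We run (2) with $K(0)=0$, $\beta=0$ and $\delta=1$. Given a horizon $T\ge1$, we replace the constant $\alpha$ by

$$\alpha(t)=\left[\ell+(L-\ell)\sin^2\!\left(\frac\pi2\cdot\frac{(T+3-t)^2}{(T+3)(T+4)}\right)\right]^{-1},\qquad 0\le t<T. \tag{4}$$

A step taken at time $t$ stays in the pre-conditioner, so it acts on the error $T-t$ times. The angles in (4) are spaced roughly in proportion to these multiplicities, while Young's angles are equally spaced.

### 2.1 Steps for Each Iteration

**Algorithm 1.** Choose any $x(0)$ and set $K(0)=0$. For $t=0,\dots,T-1$:

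- *Step 1:* The server broadcasts $x(t)$ and $K(t)$.
- *Step 2:* Agent $i$ forms $g^i(t)=(A^i)^\top(A^ix(t)-B^i)$ and $R^i(t)=H^iK(t)-I/m$.
- *Step 3:* The agents return these quantities.
- *Step 4:* The server sets $K(t+1)=K(t)-\alpha(t)\sum_iR^i(t)$ and $x(t+1)=x(t)-K(t+1)\sum_ig^i(t)$.

### 2.2 Computational Complexity

The messages and matrix operations are those of [1]. Agent $i$ applies $A^i$ and its transpose to $d+1$ vectors. This takes $O(n_id^2)$ operations, and fewer for sparse data. Apart from summing the replies, the server uses $O(d^2)$ operations per iteration.

### 2.3 Convergence Guarantees

**Theorem 1.** *Consider Algorithm 1 on data of any rank.*

*(i) If $T\ge15\kappa^{1/4}$, then*

$$\|g(T)\|\le \exp\!\big(13\,T\kappa^{-1/4}\big)\;q^{T(T+1)/2}\,\|g(0)\|, \tag{5}$$

*and $\|g(t)\|\le\|g(0)\|$ for every $t\le T$. In particular, $\|g(T)\|\le\epsilon\|g(0)\|$ whenever*

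$$T\ge\kappa^{1/4}\big(\sqrt\Lambda+15\big). \tag{6}$$

*The same statements hold with $z$ in place of $g$.*

*(ii) If only $L\ge\lambda_1$ is known and (4) is used with $\ell=0$, then for every $T\geq1$,*

$$\|g(T)\|\le \exp\!\Big(11-\frac T3\Big(\frac{\lambda_r}L\Big)^{1/4}\Big)\|g(0)\|,\qquad F(x(T))-F(x^*)\le\frac{CL\|z(0)\|^2}{T^4},$$

*where $C$ is an absolute constant.*

Section 5 gives the proof. The numerical constants are not optimized.

**Superlinear convergence:** Doubling the horizon gives an R-superlinear bound without a stopping time fixed in advance, whether or not the solution is unique.

**Corollary 1.** *Let $T_0=\lceil26\kappa^{1/4}\rceil$. Run Algorithm 1 with horizons $T_0,2T_0,4T_0,\dots$, keeping the estimate and resetting $K$ to zero between runs. For every total iteration count $t\ge T_0$,*

$$\|g(t)\|\le\exp\!\Big(-\frac{t^2}{32\sqrt\kappa}\Big)\|g(0)\|.$$

See Appendix A.1 for the proof.

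## 3 Comparisons with the Existing Methods

Let $C_n$ and $U_n$ be the Chebyshev polynomials of the first and second kinds. Define

$$\sigma=\frac{L+\ell}{L-\ell},\qquad W=\frac{(L+\ell)I-2H}{L-\ell},\qquad c_n=C_n(\sigma)=\frac{q^n+q^{-n}}2 .$$

On the range of $H$ we have $\|W\|\le1$. We also use the elementary bounds

$$2/\sqrt\kappa\le\log(1/q)\le2/\sqrt{\kappa-1}. \tag{7}$$

Order estimates in this section assume $\kappa\ge2$.

### 3.1 IPG with Constant Parameters

Take $H$ invertible, $[\ell,L]=[\lambda_d,\lambda_1]$, $K(0)=0$, $\beta=0$ and $\delta=1$. The factor in (3) is then at least $\kappa\big(\frac{\kappa-1}{\kappa+1}\big)^{t+1}$, which exceeds one for order $\kappa\log\kappa$ iterations.

A sharper analysis of this method does not reach (6). By (11) below, its exact error polynomial is $(1-\alpha\lambda)^{t(t+1)/2}$. The best constant $\alpha$ therefore needs order $\sqrt{\kappa\Lambda}$ iterations.

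### 3.2 Chebyshev Acceleration

Applying Chebyshev acceleration to $K$ alone gives $I-HK(s)=C_s(W)/c_s$. With $\delta=1$, the error at the eigenvalue $\ell$ is multiplied by

$$\prod_{s\le t}c_s^{-1}\ge\exp\Big(-\frac2{\kappa-1}\sum_{s\le t}s^2\Big).$$

This approach thus needs $\Omega((\kappa\Lambda)^{1/3})$ iterations.

The exponent $1/4$ can be anticipated from polynomial pre-conditioning [12]. One may build a Chebyshev pre-conditioner for $a$ rounds, freeze it, and run an outer Chebyshev iteration for $b$ rounds. Since $C_b\circ C_a=C_{ab}$, this reaches degree at most $(a+b)^2/4$, and its leading term is $\sqrt2\,\kappa^{1/4}\sqrt\Lambda$. Theorem 1 needs no outer acceleration and achieves leading constant one, which we show next is optimal.

### 3.3 All Methods of IPG Type

Starting from $\mathcal M_0=\operatorname{span}\{I,K(0)\}$ and $\mathcal V_0=\{0\}$, define

$$\mathcal M_{t+1}=\mathcal M_t+H\mathcal M_t,\qquad \mathcal V_{t+1}=\mathcal V_t+\operatorname{span}\{K\nabla F(x(0)+v):K\in\mathcal M_{t+1},\ v\in\mathcal V_t\}.$$

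A method is of *IPG type* if $x(0)$ and $K(0)$ are fixed before the data and $x(t)\in x(0)+\mathcal V_t$ for all $t$. This includes (2) with arbitrary variable $\alpha,\beta,\delta$, with momentum in either update, and with reuse of earlier matrices. The scalars may depend on the entire data set. Put

$$D_t=t(t+3)/2 .$$

If $K(0)$ is a multiple of $I$, induction gives $\mathcal V_t=\operatorname{span}\{H^jg(0):0\le j<D_t\}$.

**Theorem 2.** *Fix $t\ge1$, $d\ge6(D_t+1)$, $x(0)$ and $K(0)$. There is a problem (1), with positive eigenvalues in $[\ell,L]$ and $g(0)\neq0$, such that*

$$\|\nabla F(x)\|\ge\|g(0)\|/c_{D_t}\qquad\text{for all }x\in x(0)+\mathcal V_t .$$

*There is also such a problem with $\operatorname{dist}(x,X^*)\ge\|z(0)\|/c_{D_t}$ for all $x\in x(0)+\mathcal V_t$.*

The proof is in Appendix A.2. By (7) and $c_n\le q^{-n}$, guaranteeing relative error $\epsilon$ in high dimension requires

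$$t\ge(\kappa-1)^{1/4}\sqrt\Lambda-3/2. \tag{8}$$

The ratio of the bounds (6) and (8) tends to one as $\kappa\to\infty$ and $\epsilon\to0$, at any relative speed.

Taking $\kappa=D_t^2+1$ in Theorem 2 gives cost error at least $e^{-4}L\|z(0)\|^2/(2D_t^2+2)$. So the order $T^{-4}$ in Theorem 1(ii) is optimal as well.

### 3.4 Conclusion

| Method | Worst-case iterations, dimension unrestricted |
|---|---|
| Best method with one gradient per iteration | $\Theta(\sqrt\kappa\,\Lambda)$ |
| IPG with constant $\alpha$ (Section 3.1) | $\Theta(\sqrt{\kappa\Lambda})$ |
| Chebyshev acceleration of $K$ alone | $\Omega((\kappa\Lambda)^{1/3})$ |
| Algorithm 1 | at most $\lceil\kappa^{1/4}(\sqrt\Lambda+15)\rceil$ |
| Any method of IPG type | at least $(\kappa-1)^{1/4}\sqrt\Lambda-3/2$ |

As in [1], these comparisons count iterations, and the methods in the first row send shorter messages.

We claim no advantage over methods that factor a dense matrix or multiply two of them. A server can collect $H$ and solve (1) directly after one round [15]. Newton–Schulz inversion [16] needs logarithmically many iterations, but forms $KHK$ in each. For dense $A^i$ the agents can form that product in $O(n_id^2)$ operations, so the distinction matters chiefly when $A^i$ is cheap to apply.

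## 4 Extensions

### 4.1 Exact Optimality at Every Iteration

Momentum removes both the horizon and the lower-order loss in (5). Let $b_n=U_n(\sigma)$ and $\bar\alpha=2/(L+\ell)$.

**Algorithm 2.** Set $K_0=0$, $K_1=\bar\alpha I$ and $y(0)=x(0)-\bar\alpha g(0)$. In iteration $t\geq0$, put $s=t+2$ and $n=D_t$. The server collects $HK_{s-1}$, $\nabla F(x(t))$ and $\nabla F(y(t))$. It computes $K_s$ from

$$b_sK_s=2\sigma b_{s-1}\big(K_{s-1}-\bar\alpha(HK_{s-1}-I)\big)-b_{s-2}K_{s-2}. \tag{9}$$

It then sets $x(t+1)=X_s$ and $y(t+1)=X_{s-1}$, where

$$c_{n+j}X_j=b_jc_n\big(x(t)-K_j\nabla F(x(t))\big)-b_{j-1}c_{n-1}\big(y(t)-K_{j-1}\nabla F(y(t))\big). \tag{10}$$

In iteration zero, the server obtains $y(0)$ and $\nabla F(y(0))=(I-HK_1)g(0)$ from the other replies. Relative to Algorithm 1, an iteration uses one more gradient and three more matrix-vector products at the server.

**Theorem 3.** *Algorithm 2 is of IPG type. For every $t$, it satisfies $\|g(t)\|\le\|g(0)\|/c_{D_t}$ and $\|z(t)\|\le\|z(0)\|/c_{D_t}$. Hence both bounds in Theorem 2 are exact.*

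The proof is in Appendix A.3.

### 4.2 Optimality on Every Instance

The next result adapts Kaltofen's baby-step/giant-step computation of Krylov sequences [17].

**Theorem 4.** *There is a method, using no spectral information, whose estimate after $t$ iterations is the CG iterate after $D_t$ steps. It stops at a solution no later than the first $t$ with $D_t\ge r$. Each iteration applies $H$ to $d+O(\sqrt d)$ vectors in one round and uses $O(d^2)$ further server operations.*

*Consequently, no IPG-type method with $K(0)$ a multiple of $I$ has a smaller value of $F$, on any instance, at any iteration.*

Appendix A.4 contains the construction and proof.

## 5 Proof of Theorem 1

We use the following estimate for the midpoint rule, proved in Appendix A.5. Let $\gamma=1-\log2<0.307$.

**Lemma 1.** *Let an interval have midpoint $\phi_0$ and half-length $w$. Let $v\in\mathbb R$ and $\zeta=|v-\phi_0|/w$. The value of $\log|\phi-v|$ at $\phi_0$, minus its mean over the interval, is at most $1/2$. If $\zeta\ge1$, it is at most $\gamma/\zeta^2$.*

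Throughout this section,

$$M=T+3,\qquad N=\frac{T(T+1)}2,\qquad h=\frac{\pi}{2M(M+1)},\qquad \phi_n=hn^2,\qquad a_n=hn(n+1).$$

The cells $I_n=[a_{n-1},a_n]$, $1\le n\le M$, tile $[0,\pi/2]$. Cell $I_n$ has midpoint $\phi_n$ and half-length $hn$.

The proof has five steps. Step I reduces the theorem to estimates of two sums. Steps II and III bound the first sum, Step IV bounds the second, and Step V combines them.

**Step I: The error polynomial.** Each $K(t)$ is a polynomial in $H$, and

$$I-HK(t+1)=(I-\alpha(t)H)(I-HK(t)).$$

Since $g(t)=Hz(t)$, it follows that $z(t)=P_t(H)z(0)$ and $g(t)=P_t(H)g(0)$, where

$$P_t(\lambda)=\prod_{s=1}^t\prod_{j=0}^{s-1}(1-\alpha(j)\lambda)=\prod_{j=0}^{t-1}(1-\alpha(j)\lambda)^{t-j}. \tag{11}$$

Both $z(0)$ and $g(0)$ lie in the range of $H$. It therefore suffices to bound $P_t$ on $[\ell,L]$.

Write $\lambda=\ell+(L-\ell)\sin^2u$ with $u\in[0,\pi/2]$, and put $\eta=\sqrt{\ell/L}$. For $n=M-j$, definition (4) gives

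$$1-\alpha(j)\lambda=\frac{(1-\eta^2)\,(1-\sin^2u/\sin^2\phi_n)}{1+\eta^2\cot^2\phi_n}.$$

This factor has multiplicity $n-3$ in $P_T$. With $\psi(\phi)=\log|1-\sin^2u/\sin^2\phi|$, we obtain

$$\log|P_T(\lambda)|=N\log(1-\eta^2)+S-J, \tag{12}$$

where

$$S=\sum_{n=4}^M(n-3)\psi(\phi_n),\qquad J=\sum_{n=4}^M(n-3)\log(1+\eta^2\cot^2\phi_n).$$

We will prove

$$S\le\min\big\{8.5,\ 11-0.45\sqrt{u/h}\big\}. \tag{13}$$

If $u\le a_4=20h$, then $\sin u/\sin\phi_n\le\max\{1,u/\phi_n\}\le5/4<\sqrt2$ for $n\ge4$. Thus $S\le0$, and (13) holds. It also holds trivially if $S=-\infty$. In Steps II and III we may therefore assume that $S$ is finite and that $a_{p-1}<u\le a_p$ with $5\le p\le M$.

**Step II: Replacing midpoint values by means.** Let $\bar\psi_n$ be the mean of $\psi$ on $I_n$, and let $G(a)=\int_0^a\psi$. We have

$$\psi(\phi)=\log|\sin(\phi-u)|+\log\sin(\phi+u)-2\log\sin\phi. \tag{14}$$

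As $\log|\sin|$ is even and $\pi$-periodic, $G(\pi/2)=0$. Also, $\psi(\phi)>0$ exactly when $\sin^2\phi<\frac12\sin^2u$. So $G$ first increases and then decreases, and $G\ge0$ on $[0,\pi/2]$.

For $0<v<1$, the ratio $\sin(vu)/\sin u$ increases with $u$, because $x\cot x$ decreases. Hence $\psi(vu)\ge2\log\cot(\pi v/2)$. The function

$$f(s)=\int_0^s2\log\cot(\pi v/2)\,dv$$

vanishes at $0$ and $1$, and $f''(s)=-2\pi/\sin(\pi s)\le-2\pi$. Thus $f(s)\ge\pi s(1-s)$, which gives

$$G(a)/a\ge\pi(1-a/u)\qquad(0<a\le u).$$

Summation by parts, using $G(a_M)=0$, yields

$$\sum_{n=4}^M(n-3)\bar\psi_n=\frac1{2h}\sum_{n=4}^M\Big(1-\frac3n\Big)\big(G(a_n)-G(a_{n-1})\big)=-\frac32\sum_{n=3}^{M-1}\frac{G(a_n)}{a_n}.$$

Discard the terms with $n\ge p$ and use $u\ge a_{p-1}$. Since $\sum_{n=1}^{p-1}n(n+1)=(p-1)p(p+1)/3$,

$$\sum_{n=4}^M(n-3)\bar\psi_n\le-\frac{3\pi}2\sum_{n=3}^{p-1}\Big(1-\frac{n(n+1)}{p(p-1)}\Big)\le-\pi(p-5). \tag{15}$$

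This negative term comes from the shift by three in (4). It will absorb the discretization error.

**Step III: The discretization error.** Let $E_n=\psi(\phi_n)-\bar\psi_n$. The midpoint value of a convex function is at most its mean. So we may subtract a convex function from $\psi$ when bounding $E_n$ from above.

From (14) and $\sin(\phi+u)\ge|\sin(\phi-u)|$,

$$\begin{aligned}-\psi''(\phi)&=\cot^2(\phi-u)+\cot^2(\phi+u)-2\cot^2\phi\\&\le2\big(\csc^2(\phi-u)-\csc^2\phi\big)\le\frac2{(\phi-u)^2}.\end{aligned} \tag{16}$$

*Cells to the left of $u$.* Let $n=p-i\ge4$ with $i\geq1$. By (16), $\psi-2\log|\phi-u|$ is convex on $I_n$. Moreover,

$$\frac{u-\phi_n}{hn}\ge\frac{p(p-1)-n^2}n\ge2i-1.$$

Lemma 1 gives $E_n\le2\gamma/(2i-1)^2$. Therefore

$$\sum_{4\le n<p}(n-3)E_n\le\frac{\gamma\pi^2}4(p-4)\le0.76(p-4). \tag{17}$$

*The cell containing $u$.* If $\phi+u\le\pi/2$, then $\cot^2(\phi+u)\le\cot^2\phi$. Otherwise $\cot^2(\phi+u)\le(\pi-u-\phi)^{-2}$. The function

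$$\psi(\phi)-\log|\phi-u|-\log(\pi-u-\phi)$$

extends smoothly across $u$, and the first line of (16) shows that it is convex. The point $\pi-u$ is not interior to $I_p$. By Lemma 1,

$$(p-3)E_p\le(\tfrac12+\gamma)(p-3)\le0.81(p-3). \tag{18}$$

*Cells to the right of $u$.* Let $n=p+i$ with $i\geq1$. For $\phi$ interior to $I_n$, put $s=u/\phi\in(0,1)$. The function $\csc^2x-x^{-2}$ increases on $(0,\pi)$, since its Taylor coefficients are nonnegative. Hence (16) gives

$$-\psi''(\phi)\le\frac2{(\phi-u)^2}-\frac2{\phi^2}=\frac{2s(2-s)}{(\phi-u)^2}.$$

Now

$$\sqrt s\,(2-s)\le\frac43\sqrt{\frac23}<1.09,\qquad \sqrt s\le\sqrt{\frac{a_p}{a_{n-1}}}\le\frac{p+1/2}{n-1}.$$

It follows that $\psi-2.18\,\frac{p+1/2}{n-1}\log|\phi-u|$ is convex on the interior of $I_n$. Also,

$$\frac{\phi_n-u}{hn}\ge\frac{(2i-1)p+i^2}{p+i}\ge i .$$

Lemma 1 therefore gives

$$\sum_{n>p}(n-3)E_n\le2.18\,\gamma\,\frac{\pi^2}6\Big(p+\frac12\Big)\le1.11\Big(p+\frac12\Big). \tag{19}$$

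Adding (15) and (17)–(19),

$$S\le8.485-(\pi-2.68)(p-5)\le8.5-0.45(p-5).$$

Since $p\ge5$ and $p+\frac12\ge\sqrt{u/h}$, this proves (13).

**Step IV: A lower bound on $J$.** Let $Y=\sqrt{M(M+1)}$, so that $M<Y<M+\frac12$. Define $\chi(y)=\log(1+\eta^2\cot^2(hy^2))$ for $0<y\le Y$, and $\chi(y)=0$ for $y>Y$. This function is nonnegative and nonincreasing. Hence

$$(n-3)\chi(n)\ge\int_n^{n+1}(y-\tfrac72)\chi(y)\,dy\quad(n\ge4),\qquad\int_0^4(y-\tfrac72)\chi(y)\,dy\le0 .$$

Thus $J\ge\int_0^\infty(y-\frac72)\chi(y)\,dy$. Two standard integrals, together with $\cot x\le1/x$, give

$$\int_0^\infty y\chi(y)\,dy=\frac1{2h}\int_0^{\pi/2}\log(1+\eta^2\cot^2\phi)\,d\phi=Y^2\log(1+\eta),$$

$$\int_0^\infty\chi(y)\,dy\le\int_0^\infty\log\Big(1+\frac{\eta^2}{h^2y^4}\Big)dy=\pi\sqrt{2\eta/h}=2Y\sqrt{\pi\eta}.$$

As $Y^2=2N+6T+12$ and $7\sqrt\pi<12.41$,

$$J\ge(2N+6T)\log(1+\eta)-12.41\,(T+3.5)\sqrt\eta. \tag{20}$$

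**Step V: Conclusion.** For part (i), let $Z=T\sqrt\eta=T\kappa^{-1/4}\ge15$. Since $\log(1+\eta)\ge\eta\log2$,

$$6T\log(1+\eta)\ge62\sqrt\eta\ge12.41\cdot3.5\sqrt\eta .$$

Substitute (13) and (20) in (12), and recall that $q=(1-\eta)/(1+\eta)$. We obtain

$$\log|P_T(\lambda)|\le N\log q+12.41Z+8.5\le N\log q+13Z .$$

This proves (5). By (7) it also gives

$$|P_T(\lambda)|\le e^{-Z(Z-13)}<1, \tag{21}$$

and $Z\ge\sqrt\Lambda+15$ implies $Z(Z-13)\ge\Lambda$.

We next bound the intermediate iterates. The steps $\alpha(j)$ increase, so once a term of the sequence $|1-\alpha(j)\lambda|$ exceeds one, all later terms do. This property passes to partial products: if one of them exceeds one, then so does one of its factors, and hence every later factor. Applying this twice in (11) shows that $|P_t(\lambda)|>1$ would force $|P_T(\lambda)|>1$. By (21), $|P_t(\lambda)|\le1$ for all $t\le T$. Part (i) is proved.

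For part (ii), $\eta=0$ and $J=0$. We have $u\ge\sqrt{\lambda/L}$ and $h^{-1/2}\ge T\sqrt{2/\pi}$. Since $0.45\sqrt{2/\pi}>1/3$, (12) and (13) give

$$|P_T(\lambda)|\le e^{11-v/3},\qquad v=T(\lambda/L)^{1/4}.$$

Taking $\lambda\ge\lambda_r$ proves the gradient bound. Finally,

$$F(x(T))-F(x^*)\le\frac{\|z(0)\|^2}2\max_{0\le\lambda\le L}\lambda P_T(\lambda)^2\le\frac{L\|z(0)\|^2}{2T^4}\,\sup_{v\ge0}v^4e^{22-2v/3},$$

and the supremum is finite. ∎

## 6 Summary

The worst-case iteration count of IPG-type methods for least squares has leading term $\kappa^{1/4}\sqrt{\log(1/\epsilon)}$, for data of any rank. The iteration of [1] attains it once the step-size of the pre-conditioner follows (4). With momentum, the exact minimax error $1/c_{t(t+3)/2}$ is attained at every iteration. The guarantees for Algorithm 1 and the parameter-free method assume exact arithmetic, while Algorithm 2 also has a guarantee under noise.

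## Appendix A: Other Proofs

### A.1 Proof of Corollary 1

Let $T_j=2^jT_0$. Every run has $Z\ge26$, so by (21) run $j$ multiplies the gradient norm by at most $\exp(-T_j^2/(2\sqrt\kappa))$. Within a run, the norm never exceeds its starting value. If run $j$ is the last one completed by time $t$, then $t<T_0+\dots+T_{j+1}<4T_j$. The bound follows. ∎

### A.2 Proof of Theorem 2

We first find a subspace on which $K(0)$ compresses to a scalar, following the idea of [18]. On it we place the classical worst case for Krylov methods [19]. Let $D=D_t$ and $n=D+1$.

*The subspace.* Choose orthonormal vectors $e_1,\dots,e_{2n}$ with $e_i^\top K(0)e_j=0$ for $i\ne j$. This can be done one vector at a time, since each earlier vector imposes at most three linear constraints and $d\ge6n$.

Order them so that the numbers $k_i=e_i^\top K(0)e_i$ are nondecreasing. For $i\le n$ we have $k_i\le k_n\le k_{n+i}$. By continuity, some unit vector $v_i\in\operatorname{span}\{e_i,e_{n+i}\}$ satisfies $v_i^\top K(0)v_i=k_n$. Then $V=[v_1,\dots,v_n]$ has $V^\top V=I$ and $V^\top K(0)V=k_nI$.

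*The data.* Let $\ell=\tau_0<\dots<\tau_D=L$ be the points at which $C_D\big(\frac{L+\ell-2\lambda}{L-\ell}\big)$ takes the values $(-1)^j$. Put $\Sigma=\operatorname{diag}(\tau_j)$, $A^i=m^{-1/2}\Sigma^{1/2}V^\top$ and $B^i=A^ix^*$. The point $x^*\in x(0)+\operatorname{range}V$ is chosen below. Thus $H=V\Sigma V^\top$.

*The reachable points.* Every $K\in\mathcal M_s$ equals $f_1(H)+f_2(H)K(0)$ for polynomials of degree at most $s$. Hence $V^\top KV=(f_1+k_nf_2)(\Sigma)$. Also,

$$\nabla F(x(0)+v)=V\big(V^\top g(0)+\Sigma V^\top v\big).$$

Since $D_{s+1}=D_s+s+2$, induction shows that each $v\in\mathcal V_s$ has $V^\top v=f(\Sigma)V^\top g(0)$ with $\deg f<D_s$. So for each $x\in x(0)+\mathcal V_t$ there is a polynomial $P$ with $\deg P\le D$, $P(0)=1$ and

$$\|\nabla F(x)\|=\|P(\Sigma)V^\top g(0)\|,\qquad\operatorname{dist}(x,X^*)=\|P(\Sigma)V^\top z(0)\|.$$

*The solution.* Let $l_j$ be the value at zero of the $j$th Lagrange basis polynomial for the nodes $\tau_0,\dots,\tau_D$. Its sign is $(-1)^j$, so interpolating the Chebyshev polynomial gives $\sum_j|l_j|=c_D$. Define the unit vector $\omega$ by $\omega_j=(|l_j|/c_D)^{1/2}$. By the Cauchy–Schwarz inequality,

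$$1=P(0)=\sum_jl_jP(\tau_j)\le c_D\|P(\Sigma)\omega\|.$$

Take $x^*=x(0)-V\Sigma^{-1}\omega$ for the first claim, and $x^*=x(0)-V\omega$ for the second. ∎

### A.3 Proof of Theorem 3

We have $W=\sigma(I-\bar\alpha H)$. By (9), the matrices $b_s(I-HK_s)$ satisfy the Chebyshev recurrence with initial values $I$ and $2W$. Each $K_s$ is a polynomial in $H$, so $b_s(I-K_sH)=U_s(W)$.

With $C_{-1}=C_1$ and $U_{-1}=0$, we have

$$C_{n+j}=U_jC_n-U_{j-1}C_{n-1}. \tag{22}$$

Indeed, both sides satisfy the same recurrence in $j$ and agree at $j=0,1$. Evaluating (22) at $\sigma$ lets us rewrite (10) as

$$c_{n+j}(X_j-x^*)=U_j(W)\,c_n(x(t)-x^*)-U_{j-1}(W)\,c_{n-1}(y(t)-x^*). \tag{23}$$

We claim that, with $n=D_t$,

$$c_n(x(t)-x^*)=C_n(W)z(0),\qquad c_{n-1}(y(t)-x^*)=C_{n-1}(W)z(0).$$

This holds at $t=0$, and (22)–(23) carry it from $t$ to $t+1$. Both bounds follow because $\|C_n(W)\|\le1$ on the range of $H$. The claim also shows that $x(t)-x(0)\in\operatorname{span}\{H^jg(0):j<D_t\}$, so the method is of IPG type. ∎

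### A.4 Proof of Theorem 4

Number the rounds $s=1,2,\dots$. In round $s$ the server sends $H^{s-1}$ and obtains $H^s$. In round one it also obtains $g(0)$, which is the first *seed*.

At the end of round $s$, the server multiplies the newest seed by $H^s$ four times in succession. Each product becomes a seed. Every seed starts a chain, which the agents extend by one multiplication with $H$ in each later round. Round $t$ thus involves at most $d+4t$ vectors.

Let $s=\lceil t/2\rceil$. The seeds created through round $s$ have the form $H^jg(0)$, with consecutive exponents at most $s$ apart and largest exponent $2s(s+1)$. After round $t$, each of their chains has been extended at least $t-s\ge s-1$ times. The server therefore holds $H^jg(0)$ for every $j\le2s(s+1)+t-s$, and this bound is at least $D_t$.

From these vectors it computes the moments $g(0)^\top H^jg(0)$, $j\le2D_t$, in $O(dD_t)$ operations. It then runs CG on coefficient vectors relative to $g(0),Hg(0),\dots$.

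The $j$th CG gradient $g_j$ is orthogonal to $H^ig(0)$ for $i<j$, and the $j$th direction $p_j$ is $H$-orthogonal to the same vectors [8]. So $\|g_j\|^2$ and $p_j^\top Hp_j$ equal $g_j^\top H^jg(0)$ and $p_j^\top H^{j+1}g(0)$, multiplied by the respective leading coefficients. Each costs $O(j+1)$ operations given the moments. Running $D_t$ steps and assembling the estimate therefore costs $O(D_t^2+dD_t)$.

CG reaches a zero gradient within $r$ steps, and the method then stops. Hence $D_t=O(d)$ and $t=O(\sqrt d)$ throughout, which gives the stated costs. The last claim holds because the CG iterate minimizes $F$ over $x(0)+\operatorname{span}\{H^jg(0):j<D_t\}$. ∎

### A.5 Proof of Lemma 1

After scaling, the difference equals

$$E(\zeta)=\log\zeta-\frac12\int_{-1}^1\log|\zeta+s|\,ds .$$

For $\zeta\ge1$, expanding the logarithm gives

$$E(\zeta)=\sum_{j\ge1}\frac{\zeta^{-2j}}{2j(2j+1)}\le\frac{E(1)}{\zeta^2}=\frac\gamma{\zeta^2}.$$

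For $0<\zeta\le1$,

$$E(\zeta)=1+\log\zeta-\frac{(1+\zeta)\log(1+\zeta)+(1-\zeta)\log(1-\zeta)}2\le1+\log\zeta-\frac{\zeta^2}2\le\frac12 .$$

For $\zeta=0$ the difference is $-\infty$. ∎

## Appendix B: Robustness against System Noise

The large final steps in (4) can strongly amplify rounding errors, and the moment computation in Appendix A.4 is ill-conditioned. Algorithm 2 keeps its rate under small adversarial perturbations.

**Theorem 5.** *In Algorithm 2, suppose that each matrix computed by (9) is perturbed by at most $w/L$ in spectral norm, and each vector computed by (10) by at most $w\|z(0)\|$. If $2(t+2)^6w\le1$, then*

$$\operatorname{dist}(x(t),X^*)\le\Big(\frac1{c_{D_t}}+2(t+2)^6w\Big)\|z(0)\|.$$

*Proof.* Let $R=\|z(0)\|$, and let $Q$ be the orthogonal projector onto the range of $H$. On that range, $\|U_j(W)\|\le j+1$. The sequences $b_j$ and $c_j$ increase for $j\ge0$, and they satisfy $b_s\le(s+1)c_s$ and $c_sc_n\le c_{s+n}$.

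**Step I: The matrices.** Let $\Xi_j$ be the perturbation added to $K_j$. Let $\Delta_s$ be $Q$ times the accumulated error in $K_s$. Solving the linear recurrence (9) gives

$$b_s\Delta_s=\sum_{j=2}^sb_jU_{s-j}(W)Q\,\Xi_j .$$

Hence $\|\Delta_s\|\le s^2w/(2L)$.

**Step II: The estimates.** With $n=D_t$, define

$$\xi(t)=\begin{pmatrix}c_nQ(x(t)-x^*)\\c_{n-1}Q(y(t)-x^*)\end{pmatrix},\qquad\Gamma=\begin{pmatrix}2W&-I\\I&0\end{pmatrix}.$$

Measure a pair by the larger of its two norms. For $k\ge1$, the blocks of $\Gamma^k$ are $U_k,-U_{k-1},U_{k-1},-U_{k-2}$ evaluated at $W$. So $\|\Gamma^k\|\le2k+1$ on pairs from the range of $H$.

By (23) and Step I, with $s=j+2$,

$$\xi(j+1)=\Gamma^s\xi(j)+f(j),\qquad\|f(j)\|\le b_ss^2w\|\xi(j)\|+c_{D_{j+1}}wR .$$

Suppose inductively that $\|\xi(j)\|\le2c_{D_j}R$ for $j<t$, which holds at $j=0$. Then

$$\|f(j)\|\le\big(2s^2(s+1)+1\big)c_{D_{j+1}}wR\le2(t+2)^3c_{D_t}wR .$$

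There are $t$ such terms, and each is amplified by at most $2D_t+1\le(t+2)^2$. Therefore

$$\|\xi(t)-\Gamma^{D_t}\xi(0)\|\le2(t+2)^6c_{D_t}wR .$$

By Appendix A.3, $\|\Gamma^{D_t}\xi(0)\|\le R$. Since $2(t+2)^6w\le1$, the induction closes. The theorem follows from $\operatorname{dist}(x(t),X^*)\le\|\xi(t)\|/c_{D_t}$. ∎
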